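\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Arbitrary Nystr\"om subsamples for the FLR model]{When does every subsample work?
Sharp thresholds for the Nystr\"om method in Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Nystr\"om method for functional linear regression builds the slope estimator from $m$ of the $n$ observed curves, and its theory assumes that these curves are drawn at random. We ask how large $m$ must be for \emph{every} subsample to work, including one chosen by an adversary who has seen the data. We answer this for a class of predictors that contains all centred Gaussian and log-concave processes.

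Let the eigenvalues of the problem decay like $j^{-b}$, and let $\lambda$ be the optimal regularization parameter. The worst squared projection error is of exact order $\min\{1,n^2/m^{b+2}\}$. The regularized Nystr\"om estimator attains the optimal rates for all subsamples if and only if $m\gtrsim(n^2/\lambda)^{1/(b+2)}$. If only prediction matters and the coefficients may be refitted, the threshold is $(n/\lambda)^{1/(b+1)}$. No logarithmic factors are lost. For Gaussian predictors, selection can damage only $O(\log n)$ directions, so any subsample of size $\lambda^{-1/b}$ becomes optimal once $O(\log n)$ residual curves are added.
\end{abstract}

\keywords{Functional linear regression, reproducing kernel Hilbert space, Nystr\"om subsampling, adversarial selection, random sections of ellipsoids}
\maketitle

\section{Introduction}

The functional linear regression (FLR) model \cite{RD} relates a scalar response to a random curve through
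\begin{equation}\label{model}
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\end{equation}
Here $S$ is a compact Euclidean set, $\E\|X\|_{L^2}^2<\infty$, and the noise $\epsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. The slope $\beta^*$ is estimated from independent copies $(X_i,Y_i)$, $1\le i\le n$. Regularization in a reproducing kernel Hilbert space (RKHS) gives minimax optimal rates \cite{CY,ZZLL}, but a direct solution costs $O(n^3)$ operations. Gupta and Sivananthan \cite{GS} reduce the cost to $O(m^2n)$ by restricting the estimator to the space generated by $m$ uniformly drawn curves.

A uniform draw is not always available. The estimator is written in terms of the subsampled curves, so these may have to come from the subjects whose curves can be stored or released. They may also come from a selection heuristic that has no analysis. This raises the following question.

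\begin{quote}
\emph{Does the subsample have to be random? Is there a size $m\ll n$ beyond which all $\binom nm$ subsamples give the optimal rates, and what is it?}
\end{quote}

In ordinary kernel regression there is in general no such size. For the kernel $\min\{s,t\}$ on $[0,1]$, the sample points in $[0,\frac12]$ generate only functions that are constant on $[\frac12,1]$. The FLR model can behave differently, because a Gaussian curve has a component in every direction and selection can only make some of these components small. We show that the critical size is then a power of $n$ with exponent below one, and we determine it up to a constant.

\subsection{Related work}
The Nystr\"om method entered kernel learning in \cite{WS}. Optimal rates under uniform or leverage score sampling are proved in \cite{Bach,RCR,LC} and, under more general conditions, in \cite{WW}. Up to logarithms, the best sizes in these works equal the effective dimension $\lambda^{-1/b}$. The closest work is \cite{GS}, which treats the FLR model with uniform sampling and $m\gtrsim\lambda^{-b}$. All these results concern a prescribed random draw.

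For $m$ independent Gaussian curves, the projection error is the radius of a random section of an ellipsoid. Hinrichs, Krieg, Novak, Prochno and Ullrich \cite{HKNPU} showed that it has order $m^{-b/2}$, with a failure probability $e^{-cm}$ that is too large for a union bound over all subsamples. Worst subsets of Gaussian vectors have been studied for erasure-robust frames \cite{FM,Wang} and for square submatrices \cite{Shmalo}, in finite dimension and with a fixed proportion of the vectors retained. We know of no earlier determination of the worst Nystr\"om subsample in the FLR model.

Several ideas in the proofs are borrowed. Lemmas \ref{moment} and \ref{gauss} use a conditioning argument of Kac--Rice type. Their weight is a Gaussian version of the polar integration used to bound diameters of sections, as in \cite{Klartag}. Lemma \ref{bad} combines the correction of a coordinate vector in \cite[Proposition 14]{HKNPU} with restricted invertibility \cite{SS}. The iteration in Theorem \ref{repair} is deflated conjugate gradients \cite{Nic}, with outlying eigenvalues treated as in \cite{AL}. For conjugate gradients combined with a \emph{random} Nystr\"om approximation, see \cite{FTU}.

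\subsection{Contributions}
Let $\lambda$ be the optimal regularization parameter, given in \eqref{lambda}. The answer involves three sizes,
\begin{equation}\label{sizes}
m_0=\Big(\frac1\lambda\Big)^{\frac1b}\ \ll\ m_1=\Big(\frac n\lambda\Big)^{\frac1{b+1}}\ \ll\ m_2=\Big(\frac{n^2}\lambda\Big)^{\frac1{b+2}}\ \ll\ n .
\end{equation}
\begin{itemize}[label={},leftmargin=1em,itemsep=1.5mm]
\item \textbf{Worst projection error:} Selection can inflate the projection error by a factor of order $n/m$, up to the trivial bound, and by no more (Theorem \ref{proj}). The upper bound follows from a moment inequality that holds for every spectrum (Lemma \ref{moment}).
\item \textbf{Sharp thresholds:} The estimator of \cite{GS} is optimal for all subsamples exactly from size $m_2$ on (Theorem \ref{main}). For prediction with freely chosen coefficients, the threshold is $m_1$ (Theorem \ref{pred}). The lower bounds hold for each predictor in our class.
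\item \textbf{Repair of an arbitrary subsample:} For Gaussian predictors, any subsample of size $m_0$ gives the optimal rates after $O(\log n)$ further passes through the data (Theorem \ref{repair}).
\end{itemize}

Section \ref{prelim} defines the estimators. Section \ref{results} states the assumptions and proves the theorems from the lemmas in Section \ref{supp}. Section \ref{example} works out the case of Brownian predictors.

\subsection{Notations}
Norms and inner products without a subscript are those of $L^2(S)$ or of Euclidean space. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Hilbert--Schmidt norm and $\preceq$ is the semidefinite order. We write $E_m(\Sigma)$ for the $m$-th elementary symmetric function of the eigenvalues of $\Sigma$. Positive constants $c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\sigma$ and the constants in the assumptions, and may change from line to line. We write $U_n\lesssim_p a_n$ if for each $\delta>0$ there is $c_\delta$ such that $\Prob(U_n\le c_\delta a_n)\ge1-\delta$ for all large $n$, uniformly over the admissible slopes.

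\section{Preliminaries}\label{prelim}

Let $\cH$ be an RKHS on $S$ with a bounded measurable kernel $k$ and an injective inclusion $J:\cH\to L^2(S)$. Put
\[
T=JJ^*,\qquad C=\E[X\otimes X],\qquad A=J^*CJ,\qquad \Lambda=T^{\frac12}CT^{\frac12}.
\]
Let $\tau_1\ge\tau_2\ge\cdots$ be the positive eigenvalues of $\Lambda$, let $\phi_j$ be orthonormal eigenfunctions, and let $H$ be their closed span. The transformed curve $Z=T^{1/2}X$ lies in $H$ almost surely, and $\E[Z\otimes Z]=\Lambda$. Set $Z_i=T^{1/2}X_i$ and $\hat\Lambda_n=\frac1n\sum_iZ_i\otimes Z_i$.

We represent a slope as $\beta=T^{1/2}\theta$ with $\theta\in H$, and use the same decorations on $\beta$ and $\theta$. Then $\ip{X}{\beta}=\ip{Z}{\theta}$, $\|\beta\|_{\cH}=\|\theta\|$ and $\|C^{1/2}\beta\|=\|\Lambda^{1/2}\theta\|$. For $\alpha\ge0$, define
\[
\|\beta\|_\alpha^2=\|\theta\|_\alpha^2=\|(\Lambda+\alpha I)^{\frac12}\theta\|^2=\|C^{\frac12}\beta\|^2+\alpha\|\beta\|_{\cH}^2 .
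\]

The full estimator $\hat\theta_n$ minimizes
\begin{equation}\label{objective}
\frac1n\sum_{i=1}^n\big(Y_i-\ip{Z_i}{\theta}\big)^2+\lambda\|\theta\|^2
\end{equation}
over $H$. With $B=\hat\Lambda_n+\lambda I$, it equals $B^{-1}\frac1n\sum_iY_iZ_i$. Write $\|\theta\|_B^2=\ip{\theta}{B\theta}$. Up to an additive constant, \eqref{objective} is $\|\theta-\hat\theta_n\|_B^2$. Its minimizer over a finite-dimensional subspace $V$ is therefore $\Pi_V\hat\theta_n$, where $\Pi_V$ is the projection onto $V$ that is orthogonal for $\|\cdot\|_B$.

\subsection{Nystr\"om estimator for an arbitrary subsample}
For $M\subset\{1,\dots,n\}$, let
\[
V_M=\spn\{Z_i:i\in M\},\qquad
\cH_M=T^{\frac12}V_M=\spn\Big\{\int_Sk(\cdot,t)X_i(t)\,dt:i\in M\Big\}.
\]
The Nystr\"om estimator of \cite{GS} is $\hat\beta_M=T^{1/2}\Pi_{V_M}\hat\theta_n$. Let $P_M$ be the orthogonal projection of $\cH$ onto $\cH_M$, and $Q_M$ that of $H$ onto $V_M^\perp$. The operators $(I-P_M)A^{1/2}$ and $Q_M\Lambda^{1/2}$ have the same singular values, which we denote by $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. We call $\sigma_1(M)$ the projection error, and put
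\[
\dist_\alpha(M)=\inf_{\beta\in\cH_M}\|\beta-\beta^*\|_\alpha .
\]

\subsection{Two modifications}
Given a pilot estimator $\bar\beta\in T^{1/2}H$ and $\alpha>0$, the \emph{refitted estimator} is any
\begin{equation}\label{refit}
\tilde\beta_M\in\arg\min_{\beta\in\cH_M}\ \frac1n\sum_{i=1}^n|\ip{X_i}{\beta-\bar\beta}|+\sqrt\alpha\,\|\beta-\bar\beta\|_{\cH}.
\end{equation}
It is meant for the case where all curves may be used in the computation, but the result must be expressed through those in $M$.

The \emph{augmented estimator} starts from $\hat\beta_{M,0}=\hat\beta_M$. Given $\hat\beta_{M,\ell}$, form the residual curve
\[
R_\ell=\frac1n\sum_{i=1}^n\big(Y_i-\ip{X_i}{\hat\beta_{M,\ell}}\big)X_i .
\]
Then $\hat\beta_{M,\ell+1}$ is the Nystr\"om estimator built from the curves $X_i$, $i\in M$, together with $R_0,\dots,R_\ell$. Each step takes one pass through the data and adds one column to the Nystr\"om matrix.

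\section{Main Results}\label{results}

The first three assumptions are the source, capacity and fourth moment conditions used in \cite{GS}.

\begin{assumption}\label{a1}
$\beta^*=T^{1/2}\Lambda^sh$, where $0\le s\le\frac12$, $h\in H$ and $\|h\|\le1$.
\end{assumption}

\begin{assumption}\label{a2}
$\tau_j\asymp j^{-b}$ for some $b>1$.
\end{assumption}

Under Assumption \ref{a2}, the effective dimension $\cN(\alpha)=\sum_j\tau_j/(\tau_j+\alpha)$ has order $\alpha^{-1/b}$ for $0<\alpha\le1$.

\begin{assumption}\label{a3}
There is $d$ such that $\E\ip Xf^4\le d\,(\E\ip Xf^2)^2$ for all $f\in L^2(S)$.
\end{assumption}

The last assumption says that the curves do not accumulate near a hyperplane. Remark \ref{needed} shows that it cannot be dropped.

\begin{assumption}\label{a4}
There is $L$ such that, whenever $\E\ip Xf^2=\E\ip Xg^2=1$ and $\omega>0$,
\[
\Prob\big(|\ip Xf|\le\omega\big)\le L\omega
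\qquad\text{and}\qquad
\E\big[\ip Xg^2\,\mathbf 1\{|\ip Xf|\le\omega\}\big]\le L\omega .
\]
\end{assumption}

Assumption \ref{a4} passes to every bounded linear image of $X$, with the same $L$. A centred Gaussian process satisfies it with $L=\sqrt{2/\pi}$, as one sees by splitting $\ip Xg$ into a multiple of $\ip Xf$ and an independent part. More generally, Assumptions \ref{a3} and \ref{a4} hold with absolute constants for every centred log-concave process. Indeed, an isotropic log-concave density on $\mathbb R^2$ is at most $ce^{-\|x\|/c}$ with $c$ absolute (see \cite{KS}), and it suffices to integrate this bound. This covers expansions with independent uniform or Laplace scores.

From now on we fix
\begin{equation}\label{lambda}
\lambda=n^{-\frac b{1+b+2sb}} .
\end{equation}
The optimal prediction and estimation rates \cite{ZZLL,GS} then read
\begin{align}
\|C^{\frac12}(\hat\beta-\beta^*)\|&\lesssim_p\lambda^{s+\frac12},\tag{P}\label{P}\\
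\|\hat\beta-\beta^*\|_{\cH}&\lesssim_p\lambda^{s}.\tag{E}\label{Est}
\end{align}
Together they are equivalent to $\|\hat\beta-\beta^*\|_\lambda\lesssim_p\lambda^{s+1/2}$. We say that a rate holds \emph{for all subsamples} in a family if it holds for the maximum of the error over that family. This covers every selection rule, even one that knows $\beta^*$ and the noise. In the lower bounds, the slope is deterministic, satisfies Assumption \ref{a1} and may depend on $n$, and the subsample is chosen without the responses.

For $1\le m\le n$ and $\alpha\ge0$, put
\[
\rho=\frac{n^2}{m^{b+2}},\qquad \nu_\alpha=\frac nm\sqrt{m^{-b}(m^{-b}+\alpha)} .
\]
Both quantities are at least $m^{-b}$.

\begin{theorem}\label{proj}
Suppose Assumptions \ref{a2} and \ref{a4} hold, and let $1\le m\le n$. With probability at least $1-3e^{-cm}$,
\[
\max_{|M|=m}\|(I-P_M)A^{\frac12}\|_{\cH\to\cH}^2\ \asymp\ \min\Big\{1,\frac{n^2}{m^{b+2}}\Big\}.
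\]
\end{theorem}

\begin{theorem}\label{main}
Suppose Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}[label=(\alph*)]
\item For any sequence $1\le m\le n$,
\[
\max_{|M|\ge m}\|\hat\beta_M-\beta^*\|_\lambda\lesssim_p(\lambda+\nu_\lambda)^{s+\frac12}.
\]
In particular, $\hat\beta_M$ satisfies \eqref{P} and \eqref{Est} for all subsamples with $|M|\ge m_2$. For a single subsample drawn independently of the data, $|M|\ge m_0$ suffices.
\item Let $m\to\infty$ with $m=o(m_2)$, and put $t=\min\{1,\nu_\lambda\}$. Then $t/\lambda\to\infty$, and there are a slope and a subsample of size $m$ such that, with probability tending to one,
\[
\|C^{\frac12}(\hat\beta_M-\beta^*)\|\gtrsim t^{s+\frac12}
\qquad\text{and}\qquad
\dist_\lambda(M)\gtrsim t^{s+\frac12}.
\]
Thus $\hat\beta_M$ fails \eqref{P}, and no estimator in $\cH_M$ satisfies both \eqref{P} and \eqref{Est}.
\item For $m$ as in (b), there are a slope and a subsample of size $m$ such that $\inf_{\beta\in\cH_M}\|\beta-\beta^*\|_{\cH}\gtrsim\min\{1,\rho\}^s$ with probability tending to one. If $s>0$, no estimator in $\cH_M$ satisfies \eqref{Est}.
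\end{enumerate}
\end{theorem}

Between $m_1$ and $m_2$, every space $\cH_M$ still contains an optimal predictor, although $\hat\beta_M$ may miss it.

\begin{theorem}\label{pred}
Suppose Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}[label=(\alph*)]
\item In \eqref{refit}, take $\alpha=m_1^{-b}$ and a pilot that satisfies \eqref{P} and \eqref{Est}, for example the Nystr\"om estimator on $\lceil m_0\rceil$ uniformly drawn curves. Then $\tilde\beta_M$ satisfies \eqref{P} for all subsamples with $|M|\ge m_1$.
\item Let $m\to\infty$ with $m=o(m_1)$. There are a slope and a subsample of size $m$ such that, with probability tending to one,
\[
\inf_{\beta\in\cH_M}\|C^{\frac12}(\beta-\beta^*)\|\gtrsim\min\Big\{1,\frac n{m^{b+1}}\Big\}^{s+\frac12}.
\]
Thus no estimator in $\cH_M$ satisfies \eqref{P}.
\end{enumerate}
\end{theorem}

For Gaussian curves, the factor $n/m$ bounds the inflation of the whole product of the leading singular values. Hence only a few of them can be large.

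\begin{theorem}\label{repair}
Suppose $X$ is a centred Gaussian process and Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-2^{-m}$, for all $|M|\ge m$ and all $1\le r\le m$,
\[
\sigma_1(M)\cdots\sigma_r(M)\le\frac nm\,\big(c\,m^{-\frac b2}\big)^r .
\]
\item There is a constant $c_*$ such that, for $\ell=\lceil c_*\log n\rceil$, the estimator $\hat\beta_{M,\ell}$ satisfies \eqref{P} and \eqref{Est} for all subsamples with $|M|\ge m_0$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{proj}}
\begin{proof}
The upper bound follows from Lemma \ref{uniform}(i) with $x=e$ and from $\sigma_1(M)^2\le\tau_1$.

For the lower bound, let $c_0$ be the constant in Lemma \ref{bad}. If $m\le c_0n$, apply that lemma with $t=\min\{1,\rho\}$. It gives a subsample $M$ and a vector $v\perp V_M$ with
\[
\sigma_1(M)^2\ge\|\Lambda^{\frac12}v\|^2/\|v\|^2\gtrsim t .
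\]
If $m>c_0n$, the min--max principle gives $\sigma_1(M)^2\ge\tau_{m+1}\asymp\rho$ for every $M$ of size $m$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Let $\eta$ be as in Lemma \ref{full}. We work on the event $\eta\le\frac12$, whose probability tends to one. On this event,
\begin{equation}\label{equiv}
\tfrac12\|\theta\|_\lambda^2\le\|\theta\|_B^2\le\tfrac32\|\theta\|_\lambda^2\qquad\text{for all }\theta\in H .
\end{equation}
For each $M$ we use the decomposition
\begin{equation}\label{split}
\theta^*-\hat\theta_M=\underbrace{\Pi_{V_M}(\theta^*-\hat\theta_n)}_{\textit{Term-1}}+\underbrace{\theta^*-\Pi_{V_M}\theta^*}_{\textit{Term-2}} .
\end{equation}

\noindent\textit{Part (a).} The projection $\Pi_{V_M}$ is a contraction for $\|\cdot\|_B$. By \eqref{equiv} and Lemma \ref{full},
\begin{equation}\label{term1}
\max_M\|\textit{Term-1}\|_\lambda\le\sqrt3\,\|\theta^*-\hat\theta_n\|_\lambda\lesssim_p\lambda^{s+\frac12}.
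\end{equation}
Since $\Pi_{V_M}\theta^*$ is the best approximation for $\|\cdot\|_B$, we also have $\|\textit{Term-2}\|_\lambda\le\sqrt3\dist_\lambda(M)$. Lemma \ref{uniform}(ii) now gives the stated bound.

If $m\ge m_2$, then $m^{-b}\le\rho\le\lambda$, so $\nu_\lambda^2=\rho(m^{-b}+\lambda)\le2\lambda^2$. If $M$ is independent of the data, condition on $M$ and use Lemma \ref{uniform}(iii) with $m=\lceil m_0\rceil$, for which $m^{-b}\le\lambda$.

\medskip\noindent\textit{Part (b).} We have $\nu_\lambda^2\ge\rho\lambda$ and $\rho/\lambda=(m_2/m)^{b+2}\to\infty$. Hence $t/\lambda\to\infty$. Since $m=o(n)$, Lemma \ref{bad} applies with this $t$ and provides $\theta^*$, $M$ and $v\perp V_M$. For $\theta\in V_M$ we have $\ip v{\theta^*}=\ip v{\theta^*-\theta}$. The Cauchy--Schwarz inequality therefore gives, for every $\alpha\ge0$,
\begin{equation}\label{dual}
\dist_\alpha(M)\ge\frac{\ip v{\theta^*}}{\|(\Lambda+\alpha I)^{-\frac12}v\|},
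\qquad
\inf_{\theta\in V_M}\|\theta^*-\theta\|\ge\frac{\ip v{\theta^*}}{\|v\|}.
\end{equation}
With $\alpha=\lambda$, the estimates \eqref{vbounds} yield $\dist_\lambda(M)\gtrsim t^{s+1/2}$.

It remains to show that the prediction error alone is this large. Write $z$ for \textit{Term-2}. Then $\|z\|_B\gtrsim t^{s+1/2}$. The vector $\theta^*$ has norm of order $t^s$ and involves only eigenvalues of order $t$, and $t\ge\lambda$ for large $n$. Hence
\[
\|z\|_\lambda\lesssim\|\theta^*\|_\lambda\lesssim t^{s+\frac12},
\qquad
\|\Lambda^{-\frac12}(\Lambda+\lambda I)\theta^*\|\lesssim t^{s+\frac12}.
\]
Since $\ip z{B\Pi_{V_M}\theta^*}=0$, we obtain
\[
\begin{split}
t^{2s+1}\lesssim\|z\|_B^2=\ip z{B\theta^*}
&\le\ip z{(\Lambda+\lambda I)\theta^*}+\eta\|z\|_\lambda\|\theta^*\|_\lambda\\
&\lesssim t^{s+\frac12}\|\Lambda^{\frac12}z\|+\eta\,t^{2s+1}.
\end{split}
\]
As $\eta\to0$ in probability, $\|\Lambda^{1/2}z\|\gtrsim t^{s+1/2}$ with probability tending to one. By \eqref{term1} and $t/\lambda\to\infty$, \textit{Term-1} in \eqref{split} is of smaller order. This proves (b).

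\medskip\noindent\textit{Part (c).} Apply Lemma \ref{bad} with $t=\min\{1,\rho\}$. Then $\|v\|\lesssim t^{-1/2}$, and the second inequality in \eqref{dual} gives a lower bound of order $t^s$. Again $t/\lambda\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{pred}}
\begin{proof}
\textit{Part (a).} We have $\alpha\le\lambda$ and $\cN(\alpha)\asymp m_1=o(n)$. By Lemma \ref{lone}, with probability tending to one, the objective in \eqref{refit} is comparable to $\|\beta-\bar\beta\|_\alpha$ for all $\beta\in T^{1/2}H$. On this event, for every $M$,
\[
\|\tilde\beta_M-\beta^*\|_\alpha
\lesssim\inf_{\beta\in\cH_M}\|\beta-\bar\beta\|_\alpha+\|\bar\beta-\beta^*\|_\alpha
\le\dist_\alpha(M)+2\|\bar\beta-\beta^*\|_\lambda .
\]
For $m=\lceil m_1\rceil$ we have $\nu_\alpha\le\sqrt2\,n/m_1^{b+1}=\sqrt2\lambda$. Lemma \ref{uniform}(ii) and the hypothesis on the pilot show that the right side is $\lesssim_p\lambda^{s+1/2}$, uniformly over $|M|\ge m$.

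\medskip\noindent\textit{Part (b).} Here $\nu_0=n/m^{b+1}$ and $\nu_0/\lambda=(m_1/m)^{b+1}\to\infty$. Apply Lemma \ref{bad} with $t=\min\{1,\nu_0\}$, and then \eqref{dual} with $\alpha=0$.
\end{proof}

\subsection{Proof of Theorem \ref{repair}}
\begin{proof}
\textit{Part (a).} Enlarging $M$ cannot increase any $\sigma_r(M)$, so we may assume $|M|=m$. For fixed $M$, Lemma \ref{gauss} with $\Sigma=\Lambda$ and $t=m^{-b}$, together with \eqref{detbound}, gives
\[
\E\big(\sigma_1(M)\cdots\sigma_r(M)\big)^m\le(c\,m^{-\frac b2})^{rm}.
\]
By Markov's inequality, the product exceeds $(4en/m)(c\,m^{-b/2})^r$ with probability at most $(4en/m)^{-m}$. There are at most $(en/m)^m$ sets $M$ and $m$ values of $r$, and $m4^{-m}\le2^{-m}$. Absorbing $4e$ into $c$ proves (a).

\medskip\noindent\textit{Part (b).} Let $m=\lceil m_0\rceil$ and $r=\lceil\log n\rceil$, so that $r\le m$ for large $n$. We work on the event in (a), intersected with $\{\eta\le\frac12\}$. Fix any $M$ with $|M|\ge m$. Then
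\begin{equation}\label{sigmar}
\sigma_r(M)\le n^{\frac1r}c\,m^{-\frac b2}\le ec\sqrt\lambda .
\end{equation}
Let $D$ be the Schur complement of $B$ on $V_M^\perp$. That is, $D^{-1}=Q_MB^{-1}Q_M$ on $V_M^\perp$, and
\[
\ip x{Dx}=\min_{y\in V_M}\|x+y\|_B^2\qquad\text{for }x\in V_M^\perp .
\]
By \eqref{equiv}, $\lambda I\preceq D\preceq\frac32(Q_M\Lambda Q_M+\lambda I)$ on $V_M^\perp$. By \eqref{sigmar} and the min--max principle, there is a constant $\kappa>1$ such that the spectrum of $D$ lies in $[\lambda,\kappa\lambda]$, apart from fewer than $r$ eigenvalues $\mu_j>\kappa\lambda$.

Let $V_\ell\subset H$ be the space used at step $\ell$, so that $V_0=V_M$. Put
\[
g_\ell=B(\hat\theta_n-\hat\theta_{M,\ell}),\qquad x_\ell=Q_M(\hat\theta_n-\hat\theta_{M,\ell}).
\]
We have $T^{1/2}R_\ell=g_\ell+\lambda\hat\theta_{M,\ell}$, so $V_{\ell+1}=V_\ell+\spn\{g_\ell\}$. The normal equations give $g_\ell\perp V_\ell$. It follows that
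\[
g_\ell=Dx_\ell,\qquad x_\ell\in x_0+\spn\{g_0,\dots,g_{\ell-1}\}.
\]
If some $g_\ell$ vanishes, the iteration has reached $\hat\theta_n$ and stays there. Otherwise $g_0,\dots,g_{\ell-1}$ are nonzero and orthogonal. By induction they lie in $\spn\{Dx_0,\dots,D^\ell x_0\}$, so they span this space. In both cases, for each polynomial $p$ of degree at most $\ell$ with $p(0)=1$,
\[
\|\hat\theta_n-\hat\theta_{M,\ell}\|_B\le\|D^{\frac12}p(D)x_0\|\le\|p(D)\|\,\|\hat\theta_n\|_B .
\]
Take $p(x)=(1-x/(\kappa\lambda))^{\ell-r}\prod_j(1-x/\mu_j)$. It vanishes at each $\mu_j$, and $|p|\le e^{-(\ell-r)/\kappa}$ on $[\lambda,\kappa\lambda]$. Hence $\|p(D)\|\le1/n$ once $\ell\ge r+\kappa\log n$, and this bound does not depend on $M$. Lemma \ref{full} gives $\|\hat\theta_n\|_B\lesssim_p1$ and $\|\hat\theta_n-\theta^*\|_\lambda\lesssim_p\lambda^{s+1/2}$. Since $1/n\le\lambda^{s+1/2}$, the claim follows.
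\end{proof}

\begin{remark}\label{needed}
In \cite{GS}, the predictor is assumed either to satisfy Assumption \ref{a3} or to be bounded. Even both conditions together cannot replace Assumption \ref{a4}. Let $T$ and $C$ share the eigenfunctions $\phi_j$, and let the normalized scores $\xi_j$ of $X$ be independent random signs. This process is bounded and satisfies Assumption \ref{a3} with $d=3$. About half of the curves have $\xi_1=\xi_2$. For this subsample, $V_M$ is orthogonal to the fixed vector $\tau_1^{-1/2}\phi_1-\tau_2^{-1/2}\phi_2$. By \eqref{dual}, no estimator in $\cH_M$ is consistent when $h=\phi_1$.
\end{remark}

\section{Supplementary Results}\label{supp}

A union bound over $(en/m)^m$ subsamples costs only a factor $en/m$ if the $m$-th moment of the error is under control. The first lemma bounds this moment.

For a standard normal variable $g$, Stirling's bounds give
\begin{equation}\label{stirling}
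\E|g|^m\ge(m/e)^{\frac m2},\qquad \sqrt{m!}\le2m^{\frac14}(m/e)^{\frac m2}.
\end{equation}
In Lemmas \ref{moment} and \ref{gauss}, $W$ is a random element of a separable Hilbert space with $\E\|W\|^2<\infty$, and $\Sigma=\E[W\otimes W]$ has infinite rank. We let $W_1,\dots,W_m$ be independent copies of $W$, and $Q$ the orthogonal projection onto $\{W_1,\dots,W_m\}^\perp$.

\begin{lemma}\label{moment}
If $W$ satisfies Assumption \ref{a4}, then
\[
\E\|Q\Sigma^{\frac12}\|^m\le2m^{\frac14}\Big(\frac{\pi L^2}2\Big)^{\frac m2}E_m(\Sigma)^{\frac12}.
\]
\end{lemma}

\begin{proof}
We first treat $W\in\mathbb R^q$, with $q>m$ and $\Sigma$ invertible. Let $\bW$ be the $m\times q$ matrix with rows $W_i$, and let $K=\bW\bW^\top$. By Assumption \ref{a4}, hyperplanes through the origin have probability zero, so $K$ is almost surely invertible. Let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^q$. We estimate
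\[
F_\omega=(2\omega)^{-m}\,\E\Big[\|\Sigma^{\frac12}\gamma\|^m\sqrt{\det K}\ \mathbf 1\{\|\bW\gamma\|_\infty\le\omega\}\Big]
\]
in two ways.

\smallskip\noindent\textit{Conditioning on $\gamma$.} Put $a=L\omega/\|\Sigma^{1/2}\gamma\|$ and $\Sigma'=\E[WW^\top\mathbf 1\{|\ip W\gamma|\le\omega\}\mid\gamma]$. By Assumption \ref{a4}, the event in $F_\omega$ has conditional probability at most $a^m$, and $\Sigma'\preceq a\Sigma$.

An $m\times m$ matrix with i.i.d.\ rows of second moment matrix $\Theta$ has expected squared determinant $m!\det\Theta$. Applying this to each minor in the Cauchy--Binet formula gives
\[
\E\big[\det K\ \mathbf 1\{\|\bW\gamma\|_\infty\le\omega\}\mid\gamma\big]=m!\,E_m(\Sigma')\le a^m\,m!\,E_m(\Sigma).
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{Fupper}
F_\omega\le(L/2)^m\sqrt{m!\,E_m(\Sigma)} .
\end{equation}

\noindent\textit{Conditioning on $\bW$.} The vectors $Q\gamma$ and $(I-Q)\gamma$ are independent, and $\bW\gamma$ depends only on the second. By symmetry and convexity, for every fixed $x$,
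\[
\E_\gamma\|\Sigma^{\frac12}(Q\gamma+x)\|^m\ge\E_\gamma\|\Sigma^{\frac12}Q\gamma\|^m\ge\|\Sigma^{\frac12}Q\|^m\,\E|g|^m .
\]
Moreover $\bW\gamma\sim N(0,K)$, so as $\omega\to0$,
\[
(2\omega)^{-m}\sqrt{\det K}\ \Prob\big(\|\bW\gamma\|_\infty\le\omega\mid\bW\big)\longrightarrow(2\pi)^{-\frac m2}.
\]
Fatou's lemma gives
\[
\liminf_{\omega\to0}F_\omega\ge(2\pi)^{-\frac m2}\,\E|g|^m\,\E\|Q\Sigma^{\frac12}\|^m .
\]
Together with \eqref{Fupper} and \eqref{stirling}, this is the claim.

In infinite dimension, project $W$ onto the first $q$ eigenvectors of $\Sigma$. This preserves Assumption \ref{a4} and does not increase $E_m$. The $W_i$ are almost surely linearly independent, so the truncated versions of $Q\Sigma^{1/2}$ converge to it in operator norm as $q\to\infty$. Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{gauss}
Let $W$ be centred Gaussian, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Q\Sigma^{1/2}$. For $1\le r\le m$ and $t>0$,
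\[
\E(\sigma_1\cdots\sigma_r)^m\le\big[(et)^m\det(I+2\Sigma/t)\big]^{\frac r2}.
\]
\end{lemma}

\begin{proof}
By the same truncation, we may assume that $W\in\mathbb R^q$ with $q\ge2m$ and $\Sigma$ invertible. Let $\Gamma$ be an independent $q\times r$ standard Gaussian matrix. Put $\Delta=\det(\Gamma^\top\Sigma\Gamma)^{1/2}$ and
\[
F_\omega=\omega^{-mr}\,\E\Big[\Delta^m(\det K)^{\frac r2}\exp\Big(-\frac{\|\bW\Gamma\|_F^2}{2\omega^2}\Big)\Big].
\]

\noindent\textit{Conditioning on $\Gamma$.} The exponential weight turns the rows of $\bW$ into independent $N(0,\Sigma')$ vectors, where $\Sigma'=(\Sigma^{-1}+\omega^{-2}\Gamma\Gamma^\top)^{-1}\preceq\Sigma$. Its total mass is
\[
\det(I+\omega^{-2}\Gamma^\top\Sigma\Gamma)^{-\frac m2}\le\omega^{mr}\Delta^{-m}.
\]
Let $\mu_j$ be the eigenvalues of $\Sigma'$. Under the new law, Hadamard's inequality in the eigenbasis of $\Sigma'$ gives
\[
\det K\le(mt)^m\det\Big(I+\frac{\bW^\top\bW}{mt}\Big)\le(mt)^m\prod_j\Big(1+\frac{\mu_jU_j}{mt}\Big),
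\]
where the $U_j$ are independent $\chi^2_m$ variables. For $p=\lceil r/2\rceil$ we have $\E U_j^p=m(m+2)\cdots(m+2p-2)\le(2m)^p$. By Minkowski's inequality, the $j$-th factor has $\frac r2$-th moment at most $(1+2\mu_j/t)^{r/2}$. Therefore
\begin{equation}\label{Gupper}
F_\omega\le\big[(mt)^m\det(I+2\Sigma/t)\big]^{\frac r2}.
\end{equation}

\noindent\textit{Conditioning on $\bW$.} The weight now has mass $\omega^{mr}\det(K+\omega^2I)^{-r/2}$. It turns the columns of $\Gamma$ into independent centred Gaussian vectors with covariance $(I+\omega^{-2}\bW^\top\bW)^{-1}\succeq Q$. The covariance of the columns of $\Sigma^{1/2}\Gamma$ thus dominates $\Sigma^{1/2}Q\Sigma^{1/2}$, and its $l$-th eigenvalue is at least $\sigma_l^2$.

Expand $\Delta^2$ by the Cauchy--Binet formula in the eigenbasis of this covariance, and keep only the leading minor. This gives $\Delta\ge\sigma_1\cdots\sigma_r|\det G|$, where $G$ is an $r\times r$ standard Gaussian matrix. The variable $|\det G|$ is a product of independent $\chi_1,\dots,\chi_r$ variables, so $\E|\det G|^m\ge(m/e)^{mr/2}$ by \eqref{stirling}. Hence
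\[
F_\omega\ge\Big(\frac me\Big)^{\frac{mr}2}\,\E\Big[(\sigma_1\cdots\sigma_r)^m\Big(\frac{\det K}{\det(K+\omega^2I)}\Big)^{\frac r2}\Big].
\]
Let $\omega\to0$ and compare with \eqref{Gupper}.
\end{proof}

\begin{lemma}\label{uniform}
Suppose Assumptions \ref{a2} and \ref{a4} hold, and for (ii) and (iii) also Assumption \ref{a1}. Let $1\le m\le n$, $\alpha\ge0$ and $x\ge1$. Each of the following holds with probability at least $1-x^{-m}$:
\begin{enumerate}[label=(\roman*)]
\item $\max_{|M|\ge m}\sigma_1(M)\lesssim x\sqrt\rho$;
\item $\max_{|M|\ge m}\dist_\alpha(M)\lesssim x(\alpha+\nu_\alpha)^{s+1/2}$;
\item $\dist_\alpha(M)\lesssim x(\alpha+m^{-b})^{s+1/2}$, for one fixed $M$ with $|M|\ge m$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three quantities decrease as $M$ grows, so it suffices to consider $|M|=m$. We use two choices of $W$ and $t$:
\begin{align*}
W&=Z, & \Sigma&=\Lambda, & t&=m^{-b};\\
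W&=(\Lambda+\alpha I)^{\frac12}Z, & \Sigma&=\Lambda(\Lambda+\alpha I), & t&=m^{-b}(m^{-b}+\alpha).
\end{align*}
In both cases the $j$-th eigenvalue of $\Sigma/t$ is at most $c(m/j)^b+c(m/j)^{2b}$, uniformly in $\alpha$. Since $b>1$,
\begin{equation}\label{detbound}
\log\det(I+2\Sigma/t)\le m\int_0^\infty\log\big(1+2cy^{-b}+2cy^{-2b}\big)\,dy\lesssim m .
\end{equation}
Consequently $E_m(\Sigma)\le t^m\det(I+\Sigma/t)\le(ct)^m$.

Let $Q'_M$ be the projection onto $\{W_i:i\in M\}^\perp$. Lemma \ref{moment} gives $\E\|Q'_M\Sigma^{1/2}\|^m\le(c\sqrt t)^m$. By Markov's inequality and $\binom nm\le(en/m)^m$, each of the bounds
\begin{equation}\label{markov}
\|Q'_M\Sigma^{\frac12}\|\le cx\sqrt t\quad(M\text{ fixed}),
\qquad
\max_{|M|=m}\|Q'_M\Sigma^{\frac12}\|\le cx\,\frac{en}m\sqrt t
\end{equation}
holds with probability at least $1-x^{-m}$. With the first choice of $W$, this proves (i).

With the second choice, $\dist_\alpha(M)=\|Q'_M(\Lambda+\alpha I)^{1/2}\Lambda^sh\|$. For $y>0$, split $h$ according to whether $\tau_j>y$ or $\tau_j\le y$. Since $0\le s\le\frac12$,
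\[
\dist_\alpha(M)\le\|Q'_M\Sigma^{\frac12}\|\,y^{s-\frac12}+(y+\alpha)^{\frac12}y^s .
\]
Now use \eqref{markov}, with $y=\alpha+\nu_\alpha$ for (ii) and $y=\alpha+m^{-b}$ for (iii).
\end{proof}

The next lemma constructs the bad subsamples. We select curves that have one very small score, and then cancel that score exactly by a small high-frequency correction. We use the restricted invertibility theorem of Spielman and Srivastava \cite{SS}, with parameter $\frac12$, in the following form:

\begin{quote}
Every nonzero $N\times N$ matrix $G$ has a set of at least $\lfloor\|G\|_F^2/(4\|G\|^2)\rfloor$ columns whose Gram matrix is $\succeq\frac{\|G\|_F^2}{4N}I$.
\end{quote}

\begin{lemma}\label{bad}
Suppose Assumptions \ref{a2} and \ref{a4} hold. There is $c_0>0$ with the following property. Let $m\le c_0n$, $m^{-b}\le t\le1$ and $j=\lfloor t^{-1/b}\rfloor$. Then there is a deterministic unit vector $h\in\spn\{\phi_j,\phi_{j+1}\}$ such that, with probability at least $1-2e^{-cm}$, one can find a set $M$ of size $m$ and a finite combination $v\perp V_M$ of the $\phi_l$ satisfying
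\begin{equation}\label{vbounds}
\begin{gathered}
\ip v{\theta^*}\asymp t^{s-\frac12},\qquad\|\Lambda^{\frac12}v\|\ge1,\\
\|v\|^2\lesssim t^{-1}+\rho^{-1},\qquad
\|(\Lambda+\alpha I)^{-\frac12}v\|^2\lesssim t^{-2}+\nu_\alpha^{-2}\quad(\alpha\ge0),
\end{gathered}
\end{equation}
where $\theta^*=\Lambda^sh$. Neither $M$ nor $v$ depends on the responses.
\end{lemma}

\begin{proof}
Let $N=am$, where the integer $a\ge2$ is chosen below and depends only on $L$. Put $\omega=20N/n$ and $c_0=1/(20a)$, so that $\omega\le1$. Note that $j+1\le N$. For a finite combination $u$ of the $\phi_l$, let $\xi(u)=\ip Z{\Lambda^{-1/2}u}$. Then $\E\xi(u)^2=\|u\|^2$. Put
\[
y=\big(\xi(\phi_{N+1}),\dots,\xi(\phi_{2N})\big)\in\mathbb R^N .
\]

\noindent\textit{Step 1: curves with a small score.} Each coordinate of $y$ has modulus at most $1/(8L)$ with probability at most $\frac18$. By Markov's inequality, with probability at least $\frac34$ this happens for fewer than half of the coordinates. In that case $\|y\|^2\ge c_1N$, where $c_1=1/(128L^2)$. Also $\xi(\phi_j)^2+\xi(\phi_{j+1})^2\le8$ with probability at least $\frac34$. So both events hold with probability at least $\frac12$.

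On the second event, a uniformly random unit vector $h\in\spn\{\phi_j,\phi_{j+1}\}$ satisfies $|\xi(h)|\le\omega$ with probability at least $\frac2\pi\arcsin(\omega/\sqrt8)\ge\omega/5$. By Fubini's theorem we can fix $h$ such that the event
\[
\mathcal E=\{|\xi(h)|\le\omega,\ \|y\|^2\ge c_1N\}
\]
has probability at least $\omega/10=2N/n$.

Extend the sample to an infinite i.i.d.\ sequence, and take the first $N$ curves for which $\mathcal E$ holds. They are independent, with the law of $X$ given $\mathcal E$. By Chernoff's bound, they all lie among the first $n$ curves with probability at least $1-e^{-N/4}$.

\smallskip\noindent\textit{Step 2: a well conditioned subset.} Let $G$ be the $N\times N$ matrix whose columns are the vectors $y/\|y\|$ of these $N$ curves. The second part of Assumption \ref{a4} gives
\[
\E\Big[\frac{yy^\top}{\|y\|^2}\,\Big|\,\mathcal E\Big]\preceq\frac{L\omega}{c_1N\,\Prob(\mathcal E)}\,I\preceq\frac{c_2}NI,\qquad c_2=\frac{10L}{c_1}.
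\]
Hence $\E\tr(G^\top G)^2\le(1+c_2)N$. With $c_3=2(1+c_2)$, we have $\tr(G^\top G)^2\le c_3N$ with probability at least $\frac12$. In that case the eigenvalues of $G^\top G$ above $2c_3$ sum to at most $N/2$. Setting the corresponding singular values to zero gives a matrix $G'$ with
\[
\|G'\|_F^2\ge N/2,\qquad\|G'\|^2\le2c_3,\qquad G'^\top G'\preceq G^\top G .
\]
By restricted invertibility, at least $\lfloor N/(16c_3)\rfloor$ columns of $G$ then have Gram matrix $\succeq\frac18I$.

Choose $a=\lceil64c_3\rceil$, and let $\Phi$ be the largest size of a set of columns of $G$ with Gram matrix $\succeq\frac18I$. We have shown that $\E\Phi\ge2m$. Changing one column changes $\Phi$ by at most one. The bounded differences inequality therefore gives $\Prob(\Phi<m)\le e^{-2m/a}$. When $\Phi\ge m$, let $M$ consist of the indices of $m$ such curves.

\smallskip\noindent\textit{Step 3: the correction.} The vectors $y_i$, $i\in M$, have Gram matrix $\succeq(c_1N/8)I$, and $|\xi_i(h)|\le\omega$. So the equations $\xi_i(w)=-\xi_i(h)$, $i\in M$, have a solution $w\in\spn\{\phi_{N+1},\dots,\phi_{2N}\}$ with
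\[
\|w\|^2\le\frac{8m\omega^2}{c_1N}\lesssim\frac{m^2}{n^2}.
\]
The vector $v=\Lambda^{-1/2}(h+w)$ is orthogonal to $Z_i$ for all $i\in M$. The vectors $h$ and $w$ involve disjoint sets of eigenfunctions, with eigenvalues of order $t$ and $m^{-b}$ respectively. This gives the four estimates in \eqref{vbounds}.
\end{proof}

The last two lemmas are standard. We include their short proofs.

\begin{lemma}\label{full}
Suppose Assumptions \ref{a1}--\ref{a3} hold, and let
\[
\eta=\|(\Lambda+\lambda I)^{-\frac12}(\hat\Lambda_n-\Lambda)(\Lambda+\lambda I)^{-\frac12}\| .
\]
Then $\eta\to0$ in probability, and $\|\hat\theta_n-\theta^*\|_\lambda\lesssim_p\lambda^{s+1/2}$.
\end{lemma}

\begin{proof}
Bound the operator norm by the Hilbert--Schmidt norm and expand in the basis $\phi_j$. Assumption \ref{a3} gives
\[
\E\eta^2\le\tfrac1n\E\|(\Lambda+\lambda I)^{-\frac12}Z\|^4\le\tfrac dn\,\cN(\lambda)^2\lesssim n^{\frac2{1+b+2sb}-1}\to0 .
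\]
Let $\zeta=\frac1n\sum_i\epsilon_iZ_i$, so that $\hat\theta_n-\theta^*=B^{-1}(\zeta-\lambda\theta^*)$. When $\eta\le\frac12$,
\[
\|\hat\theta_n-\theta^*\|_\lambda\le2\|(\Lambda+\lambda I)^{-\frac12}\zeta\|+2\lambda\|(\Lambda+\lambda I)^{-\frac12}\Lambda^sh\| .
\]
The last term is at most $2\lambda^{s+1/2}$. Finally, $\E\|(\Lambda+\lambda I)^{-1/2}\zeta\|^2=\sigma^2\cN(\lambda)/n\lesssim\lambda^{2s+1}$.
\end{proof}

\begin{lemma}\label{lone}
Suppose Assumption \ref{a4} holds, and let $\alpha>0$ depend on $n$ with $\cN(\alpha)=o(n)$. With probability tending to one,
\[
\frac1n\sum_{i=1}^n|\ip{Z_i}\theta|+\sqrt\alpha\,\|\theta\|\asymp\|\theta\|_\alpha\qquad\text{for all }\theta\in H .
\]
\end{lemma}

\begin{proof}
Assumption \ref{a4} with $\omega=1/(2L)$ gives
\[
\tfrac1{4L}\|\Lambda^{\frac12}\theta\|\le\E|\ip Z\theta|\le\|\Lambda^{\frac12}\theta\| .
\]
So the claim holds with the average replaced by its expectation. Let $r_i$ be independent random signs. By symmetrization and the contraction inequality,
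\[
\E\sup_{\|\theta\|_\alpha\le1}\Big|\frac1n\sum_i|\ip{Z_i}\theta|-\E|\ip Z\theta|\Big|
\le4\,\E\Big\|\frac1n\sum_ir_i(\Lambda+\alpha I)^{-\frac12}Z_i\Big\|
\le4\sqrt{\frac{\cN(\alpha)}n},
\]
which tends to zero.
\end{proof}

\section{An Example}\label{example}

We evaluate the thresholds for the predictor and kernel of the experiment in \cite{GS}. Let $X$ be Brownian motion on $[0,1]$, let $\phi_j(t)=\sqrt2\cos(j\pi t)$, and let $k(t,u)=\sum_{j\ge1}(j\pi)^{-4}\phi_j(t)\phi_j(u)$. Integration by parts gives
\[
\ip X{\phi_j}=-\frac1{j\pi}\int_0^1\sqrt2\sin(j\pi t)\,dX(t).
\]
These variables are independent, with variances $(j\pi)^{-2}$. Hence $\Lambda\phi_j=(j\pi)^{-6}\phi_j$, and all four theorems apply with $b=6$ to slopes satisfying Assumption \ref{a1}. The sizes in \eqref{sizes} are as follows.

\begin{center}
\begin{tabular}{llcc}
\toprule
Subsample and estimator & Size & $s=0$ & $s=\frac12$\\
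\midrule
Uniform, Nystr\"om & $m_0$ & $n^{1/7}$ & $n^{1/13}$\\
Arbitrary, augmented & $m_0$ & $n^{1/7}$ & $n^{1/13}$\\
Arbitrary, refitted (prediction only) & $m_1$ & $n^{13/49}$ & $n^{19/91}$\\
Arbitrary, Nystr\"om & $m_2$ & $n^{5/14}$ & $n^{4/13}$\\
\bottomrule
\end{tabular}
\end{center}

In this example the size $\lambda^{-b}$ required in \cite{GS} exceeds $n$. The general size for uniform sampling with bounded inputs is $\lambda^{-1}$ up to a logarithm \cite{RCR}, which would be $n^{6/7}$ and $n^{6/13}$ in the two columns. The threshold $m_2$ for the worst subsample is smaller than both.

The bad subsamples are explicit here. For $j\le m$, keep the $m$ curves for which $|\ip{X_i}{\phi_j}|$ is smallest. If $m\to\infty$ and $m=o(n)$, their normalized $j$-th scores are $O(m/n)$ with probability tending to one. Their scores with indices $2m+1,\dots,4m$ still form an $m\times2m$ standard Gaussian matrix, whose least singular value has order $\sqrt m$. Step 3 of Lemma \ref{bad} then applies with $h=\phi_j$. So the worst case is reached by keeping the curves that are closest to the mean in one suitably chosen coefficient.

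\begin{remark}[Concluding Remarks]
For Gaussian and log-concave predictors, the Nystr\"om subsample need not be random. The price of allowing every subsample is an increase in size from $m_0$ to $m_2$, or to $m_1$ if only prediction matters and the coefficients are refitted. Both orders are exact. For Gaussian predictors, $O(\log n)$ residual curves remove this price. We have not determined whether fewer residual curves suffice, or whether Theorem \ref{repair} extends to all log-concave predictors.
\end{remark}

\end{document}
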